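\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Inst}{\mathsf{Inst}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\Sol}{\mathsf{Sol}^I}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ol}{\overline}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Weak Subsumption Constraints by Simulation:\\
A Short Proof for the Amended M\"uller--Niehren Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of termination, correctness and
completeness for the incremental algorithm of M\"uller and Niehren, which
solves weak subsumption constraints over finite and infinite trees with
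holes. As in their work, the input contains base variables only. The
printed results need two amendments, both of which we justify by
counterexamples. The side condition of one rule must be corrected, and one
clause of the correctness theorem cannot range over all irreducible
constraints. We restrict it to a class containing everything the algorithm
derives from such input. Our proof selects one constructor atom per
variable, reads it as an equation, and checks a single simulation. It needs
no automata, no transitive closure and no reachability along paths. It also
shows that two of the eight rules are redundant.
\end{abstract}

\section{Introduction}

We prove the main results about an algorithm which M\"uller and
Niehren~\cite{MN95a} designed for type diagnosis. Its input is a
conjunction of equations and of weak subsumption constraints
$x\subseteq y$. The latter require every function symbol of the tree $y$ to
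appear at the same position in the tree $x$. The algorithm rewrites its
input by eight rules, using \emph{intersection variables} $x\cap y$ in
place of fresh ones. Theorems 4.4 and 4.5 of~\cite{MN95a} state that
rewriting terminates, that it fails exactly on unsatisfiable input, and
that satisfiable input has an equivalent irreducible form.

The substantial task is to solve an irreducible constraint. On the face of
it, one must find trees which satisfy all atoms and, at the same time, make
each $x\cap y$ the exact intersection of $x$ and $y$. We avoid the second
requirement altogether. We solve only a weakening of the constraint, its
\emph{core}, which mentions no intersections. This suffices because the
rules carry solutions forward and carry solutions of cores backward, while
the input is its own core. The core is solved by reading some of the atoms
as equations.

\paragraph{Reading off a Solution.}
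For an example, take
\[
 x\subseteq y\wedge x\subseteq z\wedge y=f(u\;v)\wedge z=f(v\;u)\wedge u=a .
\]
In three steps the rules add $x\subseteq f(u{\cap}v\;\;u{\cap}v)$ and
$u{\cap}v\subseteq a$. We treat these two atoms as equations and give the
undetermined variable $v$ a hole $\bullet$. This yields $x=f(a\;a)$,
$y=f(a\;\bullet)$ and $z=f(\bullet\;a)$. The recipe works for the core of
every irreducible constraint other than $\bot$. The reason is that the side
conditions of four rules, once negated, spell out a simulation.

\paragraph{Two Amendments.}
Taken to the letter, both printed theorems fail. The rule (Collapse) loops
because of an apparent misprint, which we correct. Moreover, the third
clause of Theorem~4.5 admits arbitrary irreducible constraints, and some of
these are unsatisfiable. We restrict that clause to constraints implied by
their cores, which covers all constraints derivable from input over base
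variables. The other three clauses are unchanged.

\paragraph{Related Work.}
The constraints, the rules and the two theorems are due to M\"uller and
Niehren. Their extended abstract~\cite{MN95a} defers the proofs to a
report~\cite{MN95b}. We have not been able to consult those proofs and
cannot compare ours with them in detail. D\"orre~\cite{Doerre} decided weak
subsumption for feature graphs, by simplification followed by an argument
which determinizes a finite automaton. Intersection variables play the role
of the subsets in that construction, and our proof exploits that the rules
have built them already. M\"uller, Niehren and Podelski later gave cubic
algorithms for two closely related systems~\cite{MNP97,MNP00}. Those
algorithms have different rules. As we recall their completeness proofs,
they use closure under transitivity, an auxiliary compatibility relation,
and a solution assembled from all information reachable along each path. We
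use none of the three, but neither do we obtain a complexity bound.

Our tools are standard. Simulations go back to Milner~\cite{Milner}, and
their connection with weak subsumption appears in~\cite{Doerre,MN95a}.
Counting solved variables is the usual termination argument for
unification~\cite{MM}, and unfolding equations into rational trees is the
usual way to solve them~\cite{Colmerauer}. No result of these papers is
assumed below.

\paragraph{Plan of the Paper.}
Section~\ref{sec:sem} fixes syntax and semantics. Section~\ref{sec:alg}
recalls the rules and gives the two counterexamples.
Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:out} draws
some consequences.

\section{Constraints and Semantics}\label{sec:sem}

We consider finite and infinite trees over function symbols
$f,g,a,b,\dots$ of fixed arities and a set of \emph{holes}, which contains
at least one element $\bullet$. A tree $r$ is a \emph{weak instance} of
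$s$, written $r\in\Inst(s)$, if at each position where $s$ carries a
function symbol, $r$ carries the same symbol. This is the greatest fixed
point definition of~\cite{MN95a}, unfolded. The relation is reflexive and
transitive. Hence $\Inst(s)$ is never empty, and
$\Inst(s)\subseteq\Inst(t)$ holds iff $s\in\Inst(t)$.\footnote{In
particular, adding holes destroys no solution, so assuming the hole
$\bullet$ does not affect satisfiability in the sense of~\cite{MN95a}.}
Applying $f$ to sets elementwise, we have
$\Inst(f(s_1\dots s_n))=f(\Inst(s_1)\dots\Inst(s_n))$.

A relation $\Delta$ on trees is a \emph{simulation} if
$s\mathrel\Delta f(t_1\dots t_n)$ implies that $s=f(s_1\dots s_n)$ with
$s_i\mathrel\Delta t_i$ for all $i$.

\begin{lemma}\label{lem:trees}\mbox{}
\begin{enumerate}
\item If $\Delta$ is a simulation and $s\mathrel\Delta t$, then
$\Inst(s)\subseteq\Inst(t)$.
\item If $\Inst(s_1)\cap\dots\cap\Inst(s_n)$ is nonempty, then it equals
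$\Inst(s)$ for some tree $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By induction on the length of a position, for all related pairs at once,
each function symbol of $t$ appears at the same position in $s$.

2. Let $r$ be a common weak instance. The positions where some $s_i$ has a
function symbol form a prefix-closed set $P$, and $r$ has that symbol
there. Obtain $s$ from $r$ by replacing the subtrees at the minimal
positions outside $P$ by $\bullet$.
\end{proof}

Let $\chi$ range over an infinite set of \emph{base variables}. A
\emph{variable} $x,y,z,u,v,w$ is a nonempty finite set of base variables,
where $\{\chi\}$ is identified with $\chi$. As in~\cite{MN95a}, the union
of $x$ and $y$ is written $x\cap y$, and equality of variables is written
$\equiv$. The \emph{components} of a variable are its nonempty subsets.
Thus the pattern $x\cap y$ matches every variable with component $x$,
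including $x$ itself. Notation extends pointwise to sequences $\ol x$. A
\emph{constraint} is $\bot$ or a finite conjunction, regarded as a
multiset, of \emph{atoms}
\[
 x=y,\qquad x=f(\ol y),\qquad x\subseteq y,\qquad x\subseteq f(\ol y).
\]
Throughout, equations contain base variables only. This is the invariant
of~\cite{MN95a}, and each rule below evidently preserves it. We write
$\V(\phi)$ for the set of variables which occur in $\phi$ as a whole, not
merely as components. We call $\phi\ne\bot$ a \emph{base constraint} if all
these are base variables.

A \emph{valuation} $\alpha$ maps all base variables to trees. It interprets
variables and terms as sets:
\[
 \sem{x}_\alpha=\bigcap_{\chi\in x}\Inst(\alpha(\chi)),\qquad
 \sem{f(y_1\dots y_n)}_\alpha=f(\sem{y_1}_\alpha\dots\sem{y_n}_\alpha).
\]
It is a \emph{model} of $\phi$ if the equations of $\phi$ hold between
trees, the inclusions of $\phi$ hold between these sets, and
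$\sem{x}_\alpha\ne\emptyset$ for all $x\in\V(\phi)$. The set of models is
$\Mod(\phi)$, with $\Mod(\bot)=\emptyset$. For base constraints, having a
model is ordinary satisfiability.

\paragraph{Models vs.\ Intersection-Correct Solutions.}
The theorem of~\cite{MN95a} is phrased with \emph{substitutions} $\sigma$,
which map a set of variables, base or not, to trees. A \emph{solution} of
$\phi\neq\bot$ is a substitution which is defined on $\V(\phi)$ and
satisfies all atoms, with $\subseteq$ comparing sets of weak instances. We
take domains to be closed under components; the end of
Section~\ref{sec:proof} removes this convention. Then $\sigma$ is
\emph{intersection-correct} if
\[
 \Inst(\sigma(x\cap y))=\Inst(\sigma(x))\cap\Inst(\sigma(y))
 \qquad\mbox{whenever } x\cap y\in\dom(\sigma).
\]
Let $\Sol(\phi)$ be the set of intersection-correct solutions. We call
$\phi$ \emph{intersection-satisfiable} if this set is nonempty. Let $E$ be
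the set of intersection-correct extensions of members of $\Sol(\phi)$ to
$\V(\psi)$ and its components. Then $\phi$ \emph{intersection-implies}
$\psi$ if $E\subseteq\Sol(\psi)$, and $E$ is empty only if $\Sol(\phi)$ is.
Implication in both directions is \emph{intersection-equivalence}. By
definition, it preserves intersection-satisfiability.

\begin{lemma}\label{lem:models}
A constraint is intersection-satisfiable iff it has a model. Constraints
with the same models are intersection-equivalent.
\end{lemma}

\begin{proof}
Let $\sigma$ be intersection-correct, and let $\alpha$ be any valuation
agreeing with it on the base variables of its domain. Then
$\Inst(\sigma(x))=\sem{x}_\alpha$ for all $x\in\dom(\sigma)$. So, provided
that $\V(\phi)\subseteq\dom(\sigma)$,
\begin{equation}\label{eq:transfer}
 \sigma\in\Sol(\phi)\quad\mbox{iff}\quad\alpha\in\Mod(\phi).
\end{equation}
Conversely, by Lemma~\ref{lem:trees}(2), each valuation $\alpha$ extends to
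an intersection-correct $\hat\alpha$ with domain
$\{x\mid\sem{x}_\alpha\ne\emptyset\}$. This proves the first claim. Now let
$\Mod(\phi)=\Mod(\psi)$. Applying (\ref{eq:transfer}) to $\phi$ and to
$\psi$ gives $E\subseteq\Sol(\psi)$. If $\phi$ has a model $\alpha$, then
$\hat\alpha$ is already defined on $\V(\psi)$, so $\hat\alpha\in E$. The
other direction is symmetric.
\end{proof}

\section{Algorithm}\label{sec:alg}

A \emph{constructor atom for $x$}, written $x\circ f(\ol u)$, is an atom
$x=f(\ol u)$ or $x\subseteq f(\ol u)$. We write $x\le_\phi f(\ol u)$, and
call $x$ \emph{determined}, if $\phi$ contains $x\circ f(\ol u)$, or
contains two atoms $x\subseteq y\cap z$ and $y\circ f(\ol u)$. For base
variables $x$ and $y$, the substitution $[y/x]$ replaces $x$ everywhere,
also inside intersection variables. Figure~\ref{fig:rules} lists the rules.
A constraint is \emph{irreducible} if no rule applies to it. No rule
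applies to $\bot$.

\begin{figure}[htb]
\centering\small
\renewcommand{\arraystretch}{1.7}
\fbox{\begin{tabular}{@{}l@{\ \ }l@{\quad}p{4.7cm}@{}}
(Decom) &
$x=f(\ol u)\wedge\phi\ \to\ \ol u=\ol v\wedge\phi$ &
$x=f(\ol v)$ in $\phi$\\
(Clash) &
$\phi\ \to\ \bot$ &
$x\le_\phi f(\ol u)$, $x{\cap}y\le_\phi g(\ol v)$, and $f\ne g$\\
(Elim) &
$x=y\wedge\phi\ \to\ x=y\wedge\phi[y/x]$ &
$x\not\equiv y$, and $x$ is a component of a variable of $\phi$\\
(Propagate1) &
$x{\cap}y\subseteq z\wedge\phi\ \to\ x{\cap}y\subseteq z{\cap}u\wedge\phi$ &
$x\subseteq u$ in $\phi$, $z{\cap}u\not\equiv z$\\
(Propagate2) &
$x{\cap}y\subseteq f(\ol u)\wedge\phi\ \to\
 x{\cap}y\subseteq f(\ol u{\cap}\ol v)\wedge\phi$ &
$x\le_\phi f(\ol v)$, $\ol u{\cap}\ol v\not\equiv\ol u$\\
(Collapse) &
$x\subseteq y{\cap}u\wedge\phi\ \to\
 x\subseteq y{\cap}z{\cap}u\wedge\phi$ &
$y\subseteq z$ in $\phi$, $y{\cap}z{\cap}u\not\equiv y{\cap}u$\\
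(Descend1) &
$x=f(\ol u)\wedge\phi\ \to\
 x=f(\ol u)\wedge\ol u\subseteq\ol v\wedge\phi$ &
$x\le_\phi f(\ol v)$, and for no $\ol w$ is
$\ol u\subseteq\ol v{\cap}\ol w$ in $\phi$\\
(Descend2) &
$\phi\ \to\ x{\cap}y\subseteq f(\ol u)\wedge\phi$ &
$x{\cap}y\in\V(\phi)$, $x\le_\phi f(\ol u)$, and $\phi$ has no constructor
atom for $x{\cap}y$
\end{tabular}}
\caption{The Rules of M\"uller and Niehren, with (Collapse) Corrected}
\label{fig:rules}
\end{figure}

\paragraph{A Non-terminating Rule.}
In~\cite{MN95a}, (Collapse) asks for $y\cap z\cap u\not\equiv y\cap z$.
Start from $x\subseteq y\wedge x\subseteq u\wedge y\subseteq z$ with
distinct base variables. (Propagate1) and (Collapse) turn the first atom
into $x\subseteq y\cap(z\cap u)$, which the printed rule then rewrites to
itself forever. Our side condition just says that the step changes the
atom.

\paragraph{An Unsatisfiable Normal Form.}
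With distinct base variables and constants $a\ne b$, let $\psi_0$ be
\[
 x\cap y\subseteq a\ \wedge\ u\subseteq x\ \wedge\ u=b\ \wedge\
 v\subseteq y\ \wedge\ v=b .
\]
Its determined variables are $u$, $v$ and $x\cap y$. None of them is a
component of another, and inspection of Figure~\ref{fig:rules} shows that
$\psi_0$ is irreducible. Yet an intersection-correct solution would make
$b$ a weak instance of the values of $x$ and $y$, hence of the value of
$x\cap y$, hence of $a$. So $\psi_0$ has none, and it is vacuously
intersection-equivalent to the base constraint $x=a\wedge x=b$. For this
base constraint, clause~3 of Theorem~4.5 in~\cite{MN95a} holds while
clause~1 fails.

\section{Termination, Correctness and Completeness}\label{sec:proof}

Call a base variable $\chi$ \emph{solved} in a constraint if its only
occurrence, components included, is as the left side of an equation
$\chi=\chi'$.

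\begin{theorem}[Termination]\label{thm:term}
The rules of Figure~\ref{fig:rules} admit no infinite derivation from a
constraint whose equations contain base variables only.
\end{theorem}

\begin{proof}
No rule introduces a base variable or a function symbol, so a derivation
has only finitely many variables and terms at its disposal. (Clash) ends
the derivation. (Decom) lowers the number of equations $x=f(\ol u)$, which
no rule raises. (Elim) makes an unsolved variable solved. A solved variable
stays so, since no rule removes its equation or copies it; for (Descend2),
note that it is not determined. Thus (Decom) and (Elim) are applied
finitely often.

From then on no atom is deleted, left sides are fixed, and variables on
right sides only gain components. So the atoms added by (Descend1) block
that rule forever for the same $\ol u,\ol v$, and the atom added by
(Descend2) blocks it forever for the same $x\cap y$. Hence these two rules
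are applied finitely often as well. After that the number of atoms is
constant, and each step strictly enlarges a variable in one of them. This
cannot go on forever.
\end{proof}

\begin{definition}[Core]
The \emph{core} of $\psi$ is the conjunction of all atoms obtained as
follows: take an atom of $\psi$ whose left side is a base variable, and
replace each variable occurrence on its right side by one of the base
variables in it. We put $\core(\bot)=\bot$. We call $\psi$ \emph{founded}
if $\Mod(\core(\psi))=\Mod(\psi)$.
\end{definition}

Every model of $\psi$ is a model of its core, because
$\sem{y}_\alpha\subseteq\sem{\chi}_\alpha$ for $\chi\in y$. A base
constraint has the same atoms as its core and is therefore founded.

\begin{proposition}\label{prop:step}
If $\psi$ is founded and $\psi\to\psi'$, then $\psi'$ is founded and has
the same models as $\psi$.
\end{proposition}

\begin{proof}
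It suffices to establish the first and the third inclusion in
\[
 \Mod(\psi)\subseteq\Mod(\psi')\subseteq\Mod(\core(\psi'))
 \subseteq\Mod(\core(\psi))=\Mod(\psi).
\]
For the first, fix a model of $\psi$ and use the names of
Figure~\ref{fig:rules}. Observe that $x\le_\phi f(\ol v)$ implies
$\emptyset\ne\sem x\subseteq\sem{f(\ol v)}$.
\begin{itemize}
\item (Decom) holds since $f$ is injective on trees, and (Elim) replaces
equals by equals.
\item (Clash) cannot apply, as it would give
$\emptyset\ne\sem{x\cap y}\subseteq\sem{f(\ol u)}\cap\sem{g(\ol v)}
=\emptyset$.
\item (Propagate1), (Propagate2) and (Collapse) intersect the right side of
an inclusion with another superset of its left side. The left side is
nonempty, and hence so are the sets denoted by the new variables.
\item For (Descend1), $\emptyset\ne\sem{f(\ol u)}\subseteq\sem{f(\ol v)}$
gives $\sem{u_i}\subseteq\sem{v_i}$ for all $i$. For (Descend2), we have
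$\sem{x\cap y}\subseteq\sem x\subseteq\sem{f(\ol u)}$.
\end{itemize}
The third inclusion is trivial for (Clash). After (Decom), the core
contains $x=f(\ol v)$ and $\ol u=\ol v$, which imply the deleted equation.
After (Elim), it contains $x=y$ and all atoms of $\core(\phi)[y/x]$, which
imply $\core(\phi)$. Under the other five rules the core loses no atom.
\end{proof}

\begin{proposition}\label{prop:core}
Let $\psi\ne\bot$ be a constraint to which no rule applies, except possibly
(Propagate1) and (Collapse). Then $\core(\psi)$ has a model.
\end{proposition}

\begin{proof}
For each variable which has a constructor atom in $\psi$, \emph{select}
one, and take an equation if possible. By (Decom) and (Clash) no variable
has two constructor equations, so all of these are selected. Unfolding the
selected atoms defines a tree $t_x$ for every variable $x$:
\[
 t_x=\begin{cases}
  f(t_{u_1}\dots t_{u_n}) & \mbox{if $x\circ f(u_1\dots u_n)$ is selected,}\\
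  \bullet & \mbox{if $x$ has no constructor atom.}
 \end{cases}
\]
Write $x\lhd y$ if $x\in\V(\psi)$ and $y$ is a component either of $x$ or
of some $w$ with $x\subseteq w$ in $\psi$.

\medskip\noindent
\textbf{Claim.} \emph{If $z$ is a component of $x\in\V(\psi)$ and
$z\le_\psi f(\ol v)$, then $x$ has a selected atom $x\circ f(\ol u)$, and
$u_i\lhd v_i$ for all $i$.}

\medskip
Since (Descend2) does not apply, $x$ has a selected atom $A$. Since (Clash)
does not apply, $A$ has the form $x\circ f(\ol u)$. If $\ol u\equiv\ol v$
we are done, as $u_i\in\V(\psi)$. Otherwise $A$ is not among the atoms
witnessing $z\le_\psi f(\ol v)$. Writing $\psi$ as $A\wedge\phi$, we thus
have $z\le_\phi f(\ol v)$.
\begin{itemize}
\item Let $A$ be an inclusion. Since (Propagate2) does not apply, each
$v_i$ is a component of $u_i$.
\item Let $A$ be an equation. Then $x$ is a base variable, so $z\equiv x$.
Since (Descend1) does not apply, $\phi$ contains an atom
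$u_i\subseteq v_i\cap w_i$ for each $i$.
\end{itemize}
In both cases $u_i\lhd v_i$, which proves the Claim.

\medskip
If $x\lhd y$ and $y\circ f(\ol v)$ is selected, then the Claim applies. We
take $z\equiv y$ if $y$ is a component of $x$, and $z\equiv x$ otherwise.
Hence $\{(t_x,t_y)\mid x\lhd y\}$ is a simulation, and by
Lemma~\ref{lem:trees}(1),
\begin{equation}\label{eq:sim}
 x\lhd y\quad\mbox{implies}\quad\Inst(t_x)\subseteq\Inst(t_y).
\end{equation}

Now consider the valuation $\chi\mapsto t_\chi$. It satisfies the
constructor equations by definition, and the atoms $\chi\subseteq\chi'$ of
the core by (\ref{eq:sim}). An atom $\chi\subseteq f(\chi_1\dots\chi_n)$ of
the core stems from some $\chi\subseteq f(\ol v)$ in $\psi$ with
$\chi_i\in v_i$. The Claim gives $t_\chi=f(t_{u_1}\dots t_{u_n})$ with
$u_i\lhd v_i$, hence $u_i\lhd\chi_i$. So this atom holds by (\ref{eq:sim}),
too.

There remain the equations $\chi=\chi'$ with $\chi\not\equiv\chi'$. Since
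(Elim) does not apply, each such $\chi$ is solved. We may therefore change
its value to $t_{\chi'}$ without affecting any other atom.
\end{proof}

\begin{theorem}[Correctness and Completeness]\label{thm:main}
For the rules of Figure~\ref{fig:rules} and every base constraint $\phi$,
these four conditions are equivalent:
\begin{enumerate}
\item $\phi$ has an intersection-correct solution.
\item Some derivation from $\phi$ ends in an irreducible $\psi\ne\bot$.
\item $\phi$ is intersection-equivalent to some founded irreducible
$\psi\ne\bot$.
\item No derivation from $\phi$ reaches $\bot$.
\end{enumerate}
Moreover, every constraint derivable from $\phi$ is founded and has the
same models as $\phi$. All this remains true if (Propagate1) or (Collapse)
or both are removed.
\end{theorem}

\begin{proof}
As $\phi$ is founded, the assertion on derivable constraints follows from
Proposition~\ref{prop:step} by induction. With Lemma~\ref{lem:models}, it
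yields $1\Rightarrow4$ and $2\Rightarrow3$. Theorem~\ref{thm:term} yields
$4\Rightarrow2$. For $3\Rightarrow1$, Proposition~\ref{prop:core} provides
a model of $\core(\psi)$, which is a model of $\psi$ since $\psi$ is
founded. By Lemma~\ref{lem:models}, $\psi$ is intersection-satisfiable, and
hence so is $\phi$. Irreducibility under (Propagate1) and (Collapse) has
not been used.
\end{proof}

\paragraph{Arbitrary Domains.}
Definition~4.1 of~\cite{MN95a} also admits domains which are not closed
under components. It demands the exact intersection when $x$, $y$ and
$x\cap y$ are all in the domain, and only an inclusion when $y$ is missing.
Theorem~\ref{thm:main} holds in this reading as well. Condition~1 is
unaffected, since a solution of $\phi$ can be restricted to base variables.
The proof of $3\Rightarrow1$ stands, since $\hat\alpha$ is still
intersection-correct.

For $2\Rightarrow3$, start with the $\psi$ of condition~2, which is founded
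and has a model. As long as some component $x$ of a variable of $\psi$ is
missing from $\V(\psi)$, add $x\subseteq x$ and rewrite to irreducible form
again. This preserves foundedness and the set of models. Such an $x$
contains no solved variable, so (Decom) and (Elim) stay inapplicable and
left sides persist. Hence each $x$ is added at most once, and the process
stops. Now $\V(\psi)$ and $\V(\phi)$ are closed under components. So
(\ref{eq:transfer}) holds for both constraints, and the proof of
Lemma~\ref{lem:models} shows them intersection-equivalent.

\section{Outlook}\label{sec:out}

We have proved the two theorems of M\"uller and Niehren, with the
amendments called for in Section~\ref{sec:alg}, from a counting argument, a
cycle of inclusions and one simulation. The proof gives some further
information. The trees $t_x$ have finitely many subtrees, so each
satisfiable base constraint has a model in rational trees with $\bullet$ as
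the only hole. Such a model can be read off any irreducible constraint
derived from it. Also, a conjunction of founded constraints is founded.
Propositions~\ref{prop:step} and~\ref{prop:core} therefore cover
incremental runs, in which further base constraints arrive between
rewriting steps. We have not examined whether the argument carries over to
the extensions by records, sorts and disjunctive types proposed
in~\cite{MN95a}.

\begin{thebibliography}{MNP00}

\bibitem[Col82]{Colmerauer}
A.~Colmerauer. Prolog and Infinite Trees. In K.~L. Clark and
S.-\AA.~T\"arnlund, editors, \emph{Logic Programming}, pages 231--251.
Academic Press, 1982.

\bibitem[D\"or91]{Doerre}
J.~D\"orre. Feature Logic with Weak Subsumption Constraints. In \emph{29th
Annual Meeting of the Association for Computational Linguistics}, pages
256--263, 1991. Later version in \emph{Constraints, Language and
Computation}, Academic Press, 1994.

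\bibitem[Mil71]{Milner}
R.~Milner. An Algebraic Definition of Simulation between Programs. In
\emph{2nd International Joint Conference on Artificial Intelligence}, pages
481--489, 1971.

\bibitem[MM82]{MM}
A.~Martelli and U.~Montanari. An Efficient Unification Algorithm. \emph{ACM
Transactions on Programming Languages and Systems}, 4(2):258--282, 1982.

\bibitem[MN95a]{MN95a}
M.~M\"uller and J.~Niehren. Weak Subsumption Constraints for Type
Diagnosis: An Incremental Algorithm (Extended Abstract).
arXiv:cmp-lg/9506002, 1995.

\bibitem[MN95b]{MN95b}
M.~M\"uller and J.~Niehren. A Type is a Type is a Type. DFKI,
Saarbr\"ucken, 1995. Listed in~\cite{MN95a} as a research report in
preparation. A paper of this title is distributed by the Programming
Systems Lab, Universit\"at des Saarlandes.

\bibitem[MNP97]{MNP97}
M.~M\"uller, J.~Niehren, and A.~Podelski. Inclusion Constraints over
Non-empty Sets of Trees. In \emph{TAPSOFT '97}, volume 1214 of
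\emph{Lecture Notes in Computer Science}. Springer, 1997.

\bibitem[MNP00]{MNP00}
M.~M\"uller, J.~Niehren, and A.~Podelski. Ordering Constraints over Feature
Trees. \emph{Constraints}, 5(1--2):7--42, 2000.

\end{thebibliography}
\end{document}
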